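# Program Evaluation When Every Variable Is Remotely Sensed

Claude

*Autonomous unpublished manuscript*

**Abstract**

One satellite image can now be used to measure treatments, outcomes and confounders, each calibrated on a different survey. We show that the joint distribution of any number of discrete variables can be identified from such data. No two variables need ever be recorded together, all of them may affect the image, and the image may also respond to factors that no survey records. We assume a stable, rich sensor with limited interactions on the log scale. The researcher need not know the sensor, its interactions, or the number of hidden factors. Identification comes from differences between the sampled populations, and we find exactly how many are needed. If hidden factors and interactions contribute $h$ parameters, then $h+2$ generic samples suffice and $h+1$ do not. Beyond one survey per variable, the samples can be unlabeled. For a binary treatment and outcome, we give an explicit identification condition and a $\sqrt n$-normal estimator.

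## 1 Introduction

Researchers increasingly read several economic variables off one remotely sensed variable (RSV). A single embedding of satellite imagery yields maps of roads, forest cover and income (Rolf et al., 2021). Each map is trained on its own labeled sample, often from a different place or year. It is tempting to evaluate a program by regressing one map on the others.

To see the difficulty, let the treatment be electrification and the outcome be poverty. Both change how bright a village looks, so a predictor of one partly responds to the other. The two maps can be correlated even if the program does nothing. The usual remedy is to survey all the variables together, which is the expense that remote sensing was meant to avoid.

Rambachan, Singh and Viviano (2024) offer an alternative. They treat the image as a consequence of the outcome and assume that the sensor is stable across samples. They then identify the treatment effect from an experiment without outcomes and an observational sample with them. Their main theorems need one of two further conditions. Either treatment and outcome are recorded together in both arms, or the treatment leaves no mark of its own on the image. With separate surveys of electrification and poverty, neither holds.

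We ask whether a stable sensor can reveal the joint distribution of variables that are all visible and are never recorded together. A count of unknowns is discouraging. With $k$ binary variables there are $2^k$ unknown distributions of images. The $k$ surveys reveal only $2k$ mixtures of them, with unknown weights.

Our main result is that the joint distribution is nevertheless identified, in every sampled population (Theorem 3.1). The key restriction is that the log-likelihood of the image has limited interactions among the variables. Its dependence on the image is nonparametric, and different variables may act on the same pixels.

The argument uses one classifier, which predicts from an image its sample and its label. The predictions lie on a lower-dimensional surface. When the populations coincide, this surface is flat and says nothing about how the variables are associated. When they differ enough, it is curved, and its shape determines the full table of joint probabilities given the image.

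We then determine how much data collection this takes (Theorem 3.2). With an additive sensor and no hidden factors, one generic survey per variable is enough. Hidden factors and interactions add $h$ parameters, and the required number of samples is then $h+2$, counting the surveys. This number is polynomial in the number of variables when interactions have bounded order, although the number of joint states is exponential. Finally, we give an estimator with conventional confidence intervals for the binary case, and a consistent estimator for the general case.

The results have limits. The variables are discrete, and the general sample count excludes a null set of populations. Our inference also needs a consistent classifier, which Rambachan, Singh and Viviano do not.

**Related Work:** The closest work is Rambachan, Singh and Viviano (2024), whose June 2026 revision keeps the two alternative conditions above for its main theorems. Kluger et al. (2025) allow any subset of variables to be imputed, but need a sample in which all are observed. Li (2026) allows a separate validation sample for each variable and obtains partial identification. Dell and Rambachan (2026) review the area and describe inference without a random validation sample as largely open.

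In classical data combination, the association between separately observed variables is typically only bounded (Cross and Manski, 2002; Ridder and Moffitt, 2007). Point identification usually rests on conditional independence or an excluded instrument (Angrist and Krueger, 1992; Schur et al., 2026). Latent variable methods instead use several measurements known to be conditionally independent (Allman, Matias and Rhodes, 2009; Guo et al., 2026). We use one undivided measurement that every variable affects.

Several ingredients are borrowed. Variation across populations is used to learn mixtures by Hui and Walter (1980) and Henry, Kitamura and Salanié (2014). It is used to learn conditionally independent latent sources by Hyvärinen and Morioka (2016) and Khemakhem et al. (2020). The view of log-linear models as toric varieties is standard (Geiger, Meek and Sturmfels, 2006). Lemma A.2 is an instance of the known description of their symmetries (Demazure, 1970; Bruns and Gubeladze, 1999). To our knowledge, the identification theorem and the sample threshold are new.

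## 2 Setup and Identifying Assumptions

Each unit has an RSV $R$ and variables $Z=(Z_1,\dots,Z_m)\in\mathcal Z=\prod_j\mathcal Z_j$, where $Z_j$ takes finitely many values, $K_j\ge2$ in number. The first $k$ variables are *labeled* and the rest are *hidden*. The unit belongs to a sample $S\in\{1,\dots,s\}$, with $s\ge k$ and $\mathbb P(S=i)>0$. The *population* of sample $i$ is $\pi_i(z)=\mathbb P(Z=z\mid S=i)$.

| Sample | $Z_1$ | $Z_2$ | $\cdots$ | $Z_k$ | Hidden variables | $R$ |
|---|---|---|---|---|---|---|
| $1$ | ✓ | × | | × | × | ✓ |
| $2$ | × | ✓ | | × | × | ✓ |
| $\vdots$ | | | | | | |
| $k$ | × | × | | ✓ | × | ✓ |
| $k+1,\dots,s$ | × | × | | × | × | ✓ |

Table 1: Recorded (✓) and missing (×) variables in each sample.

A unit's *cell* is $C=(j,Z_j)$ if $S=j\le k$, and $C=S$ otherwise. We observe independent draws of $(C,R)$. For a cell $c$, let $i(c)$ be its sample and let $\mathcal Z(c)$ be the states compatible with it. Thus $\mathcal Z(j,v)=\{z:z_j=v\}$, and $\mathcal Z(c)=\mathcal Z$ for an unlabeled sample. Discrete covariates recorded in every sample can be conditioned on throughout.

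### 2.1 Causal Estimands

Our target is the distribution of $Z_{1:k}=(Z_1,\dots,Z_k)$ in each sample. Let $D=Z_1$ be a binary treatment, $Y=Z_2$ the outcome and $X=Z_{3:k}$ the confounders. Under unconfoundedness and overlap in a study sample $e$, the average treatment effect is

$$\theta=\mathbb E\big[\,\mathbb E[Y\mid D=1,X,S=e]-\mathbb E[Y\mid D=0,X,S=e]\;\big|\;S=e\big].\tag{1}$$

This is a function of the target. Treatment may be confounded in all other samples.

### 2.2 Identifying Assumptions

**Assumption 1 (Stability).** $R\perp S\mid Z$, and $R$ has a strictly positive density $f(r\mid z)$ given $Z=z$, with respect to some measure common to all $z$.

We call $f$ the *sensor*. To describe its interactions, let $\Delta$ be a family of nonempty sets that cover $\{1,\dots,m\}$, none containing another. Let $\mathcal U$ be the space of real functions on $\mathcal Z$ of the form $\sum_{F\in\Delta}u_F(z_F)$, and let $q=\dim\mathcal U$. The sensor is *additive* if $\Delta$ consists of singletons.

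For $F\in\Delta$, let $E(F)$ be the variables of $F$ that belong to no other member of $\Delta$. Write $K_E=\prod_{j\in E}K_j$, with $K_\emptyset=1$.

**Assumption 2 (Sensor).** For some $\Delta$:

1. (Limited interactions) $\log f(r\mid z)=a(z)+u(r,z)$, where $a$ is arbitrary and $u(r,\cdot)\in\mathcal U$.
2. (Richness) For a fixed state $z^\circ$, the vector $u(R,\cdot)-u(R,z^\circ)$ has a Lebesgue density on $\{u\in\mathcal U:u(z^\circ)=0\}$.
3. (No dominant block) Either (a) $K_{E(F)}<K_{F^c}$ for every $F\in\Delta$, or (b) the sensor is additive and $k=m$.

Richness says that images vary continuously in each direction that $\Delta$ allows. Assumption 2.3 is a mild counting condition. For $m\ge3$ binary variables, it holds whenever $\Delta$ consists of all sets of a given size less than $m$.

**Example 1 (Overlapping signals).** Let $R$ be an unknown invertible transformation of $\beta(Z)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\Sigma)$ is independent noise and $\Sigma$ is nonsingular. Assumptions 2.1 and 2.2 hold if the coordinates of $\beta$, together with the constant, span $\mathcal U$. Here $a(z)=-\beta(z)^\top\Sigma^{-1}\beta(z)/2$. For instance, $\beta(d,y)=d\beta_1+y\beta_2$ gives an additive sensor for any linearly independent $\beta_1,\beta_2$, however similar they are. ▲

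**Example 2 (Scrambled scenes).** Let $R$ be an unknown invertible transformation of components $(R_F)_{F\in\Delta}$ that are independent given $Z$. Suppose the positive density of $R_F$ depends only on $Z_F$. Then Assumption 2.1 holds, whatever these densities are. ▲

The number of parameters in $\mathcal U$ due to hidden variables and interactions is

$$h=q-1-\sum_{j\le k}(K_j-1).\tag{2}$$

For an additive sensor with $\ell$ hidden binary factors, such as cloud cover or an unrecorded second program, $h=\ell$. Each interacting pair of binary variables adds one.

To state the last assumption, take densities with respect to the marginal law of $R$. This leaves $a$ unchanged. Bayes' rule gives

$$\mathbb P(S=i,Z=z\mid R)=w_i(z)\,b_z(R),\qquad w_i(z)=\mathbb P(S=i)\pi_i(z)e^{a(z)},\quad b_z(r)=e^{u(r,z)}.\tag{3}$$

The identified predictions $\eta_c(r)=\mathbb P(C=c\mid R=r)$ therefore satisfy

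$$\eta(R)=L\,b(R),\qquad (Lb)_c=\sum_{z\in\mathcal Z(c)}w_{i(c)}(z)\,b_z.\tag{4}$$

The matrix $L$ is unknown and usually has far more columns than rows. However, $b(R)$ lies in $\mathcal T$, the smallest complex algebraic set containing $\{e^u:u\in\mathcal U\}$. This set is an irreducible cone of dimension $q$. For an additive sensor it consists of the arrays of rank at most one.

**Assumption 3 (Diverse populations).**

1. $Lb\ne0$ for every nonzero $b\in\mathcal T$.
2. For all $b\in\mathcal T$ outside a proper algebraic subset, no other point of $\mathcal T$ has the same image under $L$.
3. Fix any $j\le k$, any $F\in\Delta$ and any values of the variables in $F\setminus E(F)$. Arrange $w_j$ as a matrix with rows $z_{E(F)}$ and columns $z_{F^c}$. Every square submatrix is nonsingular. In particular, $w_j>0$.

Assumption 3 plays the role of a rank condition. Theorem 3.2 shows that it holds almost always once there are enough samples.

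### 2.3 Existing Estimands Can Have the Wrong Sign

Let $D$ and $Y$ be binary, let sample 1 be a randomized experiment, and let $R=(D+Y,\ D-Y)+\varepsilon$ as in Example 1. If the second coordinate is very noisy, the first, $R_1$, is the natural summary of the image. Its mean differs across arms by $1+\theta$. The ratio estimand that assumes no direct effect equals

$$\frac{\mathbb E[R_1\mid D=1,S=1]-\mathbb E[R_1\mid D=0,S=1]}{\mathbb E[R_1\mid Y=1,S=2]-\mathbb E[R_1\mid Y=0,S=2]}=\frac{1+\theta}{1+\gamma},$$

where $\gamma$ is the slope of $D$ on $Y$ in sample 2. Both the difference and the ratio are positive for all $\theta,\gamma\in(-1,1)$, including negative $\theta$.

## 3 Main Result

### 3.1 Special Case: A Binary Treatment and a Binary Outcome

Let $m=k=s=2$. Sample 1 is an experiment that records $(D,R)$. Sample 2 records $(Y,R)$, and some of its units are treated, but we do not know which.

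**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold with an additive sensor, and $\pi_1,\pi_2>0$. If the odds ratio between $D$ and $Y$ differs across the two samples, then the sensor and $\theta$ are identified.*

The proof is a three-step construction. Below, $\mathbf e$ denotes a standard basis vector.

**Step 1: The predictions satisfy one quadratic equation.** Here $L$ is $4\times4$. Up to sign, its determinant is

$$w_1(0,0)w_1(1,1)w_2(0,1)w_2(1,0)-w_1(0,1)w_1(1,0)w_2(0,0)w_2(1,1).$$

This is nonzero exactly when the odds ratios differ. Additivity gives $b_{00}b_{11}-b_{01}b_{10}=0$. By richness, every quadratic form that vanishes at $b(R)$ almost surely is a multiple of this one. Hence, up to scale, there is a unique nonzero symmetric matrix $Q$ with

$$\eta(R)^\top Q\,\eta(R)=0\quad\text{almost surely}.\tag{5}$$

The matrix $Q$ is identified and invertible.

**Step 2: The equation leaves two candidates for each density.** For $x\in\mathbb R^4$, write $x^\top\eta=\sum_{d,y}\xi_{dy}b_{dy}$, and view $\xi=L^\top x$ as a $2\times2$ matrix. The form $L^\top QL$ is proportional to the determinant, so $x^\top Q^{-1}x$ is proportional to $\det\xi$. The corresponding bilinear form at $\alpha\otimes\beta$ and $\alpha'\otimes\beta'$ is proportional to $\det(\alpha,\alpha')\det(\beta,\beta')$.

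For each $(d,y)$, consider the identified system

$$x^\top Q^{-1}x=0,\qquad x^\top Q^{-1}\mathbf e_{(1,d)}=0,\qquad x^\top Q^{-1}\mathbf e_{(2,y)}=0,\qquad x^\top\mu=1,\tag{6}$$

where $\mu_c=\mathbb P(C=c)$. The first equation says $\xi=\alpha\otimes\beta$. The cells $(1,d)$ and $(2,y)$ have coefficient matrices $\mathbf e_d\otimes w_1(d,\cdot)$ and $w_2(\cdot,y)\otimes\mathbf e_y$. So the second equation says $\alpha\propto\mathbf e_d$ or $\beta\propto w_1(d,\cdot)$. The third says $\alpha\propto w_2(\cdot,y)$ or $\beta\propto\mathbf e_y$. The fourth makes $x^\top\eta$ integrate to one.

Because $w>0$, there are exactly two solutions. One has $\xi\propto\mathbf e_d\otimes\mathbf e_y$ and gives $x^\top\eta=f(\cdot\mid d,y)$. The other is spurious, and has $\xi\propto w_2(\cdot,y)\otimes w_1(d,\cdot)$ with four positive entries.

**Step 3: Positivity selects the true candidates.** Let $p_d=\mathbb P(Y=1\mid D=d,S=1)\in(0,1)$. The density of $R$ in arm $d$ is

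$$\eta_{(1,d)}/\mu_{(1,d)}=(1-p_d)f(\cdot\mid d,0)+p_df(\cdot\mid d,1).$$

It has zero coefficients on $b_{1-d,0}$ and $b_{1-d,1}$, and it equals no single candidate. It therefore lies on the segment from a candidate for $(d,0)$ to a candidate for $(d,1)$ only if both are true. Its position on that segment is $p_d$, and $\theta=p_1-p_0$. □

### 3.2 General Identification Result

In general $L$ cannot be inverted, and the researcher may not know which variables are hidden or which interact. The conclusion survives.

**Theorem 3.1 (Identification without joint observations).** *Suppose Assumptions 1, 2 and 3 hold. For each sample $i$ and each value $v$ of $Z_{1:k}$, there is a rational function $\varphi_{iv}$ such that*

$$\mathbb P(S=i,\ Z_{1:k}=v\mid R)=\varphi_{iv}(\eta(R))\quad\text{almost surely}.\tag{7}$$

*Equation (7) holds with the same $\varphi_{iv}$ in every other model that generates the same law of $(C,R)$ and satisfies either*

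1. *Assumptions 1, 2 and 3, with any hidden variables and any interaction family; or*
2. *only Assumptions 1 and 2.1, with the same $\mathcal Z$ and $\Delta$.*

*Hence the joint distribution of $(Z_1,\dots,Z_k,R)$ is identified in every sample.*

*Proof.* See Appendix A.1. □

The proof first recovers the linear span of all the functions $b_z$ from the surface traced by $\eta(R)$. This span can have exponentially larger dimension than $\eta$. Conditioning on $Z_j=v$ acts on it as a projection that generates a symmetry of $\mathcal T$. We classify such projections and show that only one agrees with the labels. Multiplying the projections for different $j$ then gives the joint probabilities.

**Theorem 3.2 (The exact number of samples).** *Fix $\mathcal Z$, $\Delta$ and $k$, and let Assumption 1 hold.*

1. *Let $s\ge s_0:=\max\{k,h+2\}$. For every sensor satisfying Assumption 2.1, Assumption 3 holds for Lebesgue-almost every $(\pi_1,\dots,\pi_{s_0})$, whatever the remaining populations are.*
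2. *Let $2\le k\le s\le h+1$. There are a sensor satisfying Assumptions 2.1 and 2.2 and a nonempty open set of populations for which the law of $(Z_1,Z_2)$ is not identified in any sample. This holds even when $\mathcal Z$ and $\Delta$ are known.*

*Proof.* See Appendix A.2. □

**Corollary 3.1.** *Under Assumptions 1 and 2, one survey per labeled variable and $\max\{0,h+2-k\}$ unlabeled samples identify the effect (1) for almost all populations. They also identify it in any further sample for which (1) is defined, using only that sample's images.*

For example, take ten labeled binary variables, eight hidden binary factors and an additive sensor. The ten surveys reveal 20 mixtures of $2^{18}$ unknown densities. They generically identify all $2^{10}$ joint probabilities of the labeled variables in each population.

The second sentence of the corollary matters for study populations that obey exact restrictions, such as a zero effect or independence between treatment and baseline variables. Such a population need not be generic.

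**Remark 1 (Invisible treatments).** Suppose the treatment has no direct effect on the image. Take $m=k=1$ and $Z_1=Y$, and regard the two arms as unlabeled samples. Assumption 3 then reduces to $\pi_1>0$. This recovers the no-direct-effect result of Rambachan, Singh and Viviano, with richness in place of their weaker rank condition.

**Remark 2 (Testable implications).** There are $q-1-h+s$ cells. When $s\ge h+2$ this exceeds $q$, so $\eta(R)$ must satisfy homogeneous polynomial equations such as (5).

### 3.3 When the Populations Coincide

Some difference between populations is needed. Suppose $\pi_1=\pi_2$ in Section 3.1. Given $R$, the data reveal only the margins of the $2\times2$ table of $(D,Y)$. Completing these tables with any constant odds ratio gives an additive sensor that fits the data. The implied $\theta$ is strictly increasing in that odds ratio.

Identification returns if the offset $a(z)$ vanishes, as it does in Example 2.

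**Proposition 3.2.** *Let $k=m$ and let Assumption 1 hold. Consider models with one common population $\pi>0$ and a sensor $f(r\mid z)=\prod_jf_j(r,z_j)$ whose densities $f(\cdot\mid z)$ are linearly independent. Within this class, $\pi$ and $f$ are identified.*

*Proof.* See Appendix A.3. □

This product form is the first-order condition for the minimum-information coupling of Bertschinger et al. (2014). It is also related to the invariant density ratio of Tasche (2017).

## 4 Estimation and Inference

We first treat the binary case. Let $\mathbf v(x)\in\mathbb R^{10}$ list the products $x_cx_{c'}$, and let $\nabla\mathbf v$ be its Jacobian. Write $x^\top Qx=\omega^\top\mathbf v(x)$ with $|\omega|=1$. By (5), $\omega$ spans the kernel of $\Omega=\mathbb E[\mathbf v(\eta)\mathbf v(\eta)^\top]$, where $\eta=\eta(R)$. We estimate $\Omega$ with a first-order correction and cross-fitting, following Chernozhukov et al. (2018). Let $\mathbb E_n$ denote the sample average.

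**Algorithm 1** (Binary treatment and outcome).

1. Split the data into a fixed number of equal folds. For each unit, compute a probability vector $\hat\eta=\hat\eta(R)$ from a classifier of $C$ trained on the other folds.
2. Compute $\hat\mu=\mathbb E_n[\mathbf e_C]$ and $\hat\Omega=\mathbb E_n\big[\mathbf v(\hat\eta)\{\mathbf v(\hat\eta)+\nabla\mathbf v(\hat\eta)(\mathbf e_C-\hat\eta)\}^\top\big]$.
3. Let $\hat\omega$ minimize $|\hat\Omega x|$ over unit vectors $x$, and let $\hat Q$ be the corresponding matrix.
4. Solve (6) at $(\hat Q,\hat\mu)$. For each $d$, consider the four segments from a solution for $(d,0)$ to a solution for $(d,1)$. Find the point on them closest to $\mathbf e_{(1,d)}/\hat\mu_{(1,d)}$, and let $\hat p_d$ be its weight on the second endpoint.
5. Report $\hat\theta=\hat p_1-\hat p_0$, or zero if step 4 is undefined.

Write steps 4 and 5 as $\hat\theta=\Psi(\hat\omega,\hat\mu)$.

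**Theorem 4.1.** *Under the conditions of Proposition 3.1, suppose $\|\hat\eta-\eta\|_{L^2}=o_p(n^{-1/4})$ in each fold. Then $\sqrt n(\hat\theta-\theta)\to_d\mathcal N(0,\mathbb E[\psi^2])$, where*

$$\psi=-2\,\nabla_\omega\Psi^\top(\Omega+\omega\omega^\top)^{-1}\mathbf v(\eta)\,(\mathbf e_C^\top Q\eta)+\nabla_\mu\Psi^\top(\mathbf e_C-\mu).$$

*The plug-in estimator $\mathbb E_n[\hat\psi^2]$ is consistent for the variance.*

*Proof.* See Appendix A.4. □

The approximation is pointwise. It should not be relied on when the two odds ratios are nearly equal.

For the general model, least squares is consistent without a rate condition. Write $L_w$ for the matrix in (4) built from $w$.

**Proposition 4.1.** *Let Assumptions 1–3 hold with known $\mathcal Z$ and $\Delta$. Suppose $w$ lies in a known compact set of nonnegative arrays and $u(R,\cdot)$ lies in a known compact subset of $\mathcal U$. Suppose $\mathbb E_n|\hat\eta-\eta|^2\to_p0$. Let $(\hat w,\hat u_1,\dots,\hat u_n)$ minimize $\sum_{\ell\le n}|\hat\eta(R_\ell)-L_we^{u_\ell}|^2$ over these sets. Then*

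$$\frac1n\sum_{\ell\le n}\ \sum_{z:\,z_{1:k}=v}\hat w_i(z)e^{\hat u_\ell(z)}\ \to_p\ \mathbb P(S=i,Z_{1:k}=v).$$

*Proof.* See Appendix A.5. □

## A Proofs of Main Results

Besides elementary dimension theory, we use four standard facts. The degree of a cone means the degree of its projectivization.

- **(F1)** Let $\mathcal T$ be an irreducible complex algebraic cone, $L$ a linear map and $\mathcal W$ the closure of $L\mathcal T$. If $\dim\mathcal W=\dim\mathcal T$, a general point of $\mathcal W$ has $N$ preimages, where $N$ is the degree of the extension of function fields. If $\mathcal T\cap\ker L=\{0\}$, then $\mathbb C[\mathcal T]$ is integral over $\mathbb C[\mathcal W]$, the dimensions agree, and $\deg\mathcal T=N\deg\mathcal W$ (Mumford, 1976, Chapters 2, 3 and 5).
- **(F2)** Consider an algebra generated by finitely many monomials. Its integral closure in its fraction field is spanned by the monomials whose exponents lie in both the lattice and the real cone generated by the original exponents (Cox, Little and Schenck, 2011, Proposition 1.3.8).
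- **(F3)** An irreducible projective variety of degree $\delta$ meets any linear subspace in at most $\delta$ irreducible components (Fulton, 1998, Example 12.3.1).
- **(F4)** Finitely many finite sets of vectors have linearly independent representatives if, for every $\ell$, any $\ell$ of the sets together span dimension at least $\ell$ (Rado, 1942).

### A.1 Proof of Theorem 3.1

Introduce an indeterminate $x_{F,y}$ for each $F\in\Delta$ and each value $y$ of $z_F$. The coordinate ring $A=\mathbb C[\mathcal T]$ is generated by the distinct monomials

$$b_z=\prod_{F\in\Delta}x_{F,z_F}=x^{t(z)},$$

where $t(z)$ is a vector of zeros and ones. Give each $b_z$ degree one. These monomials form a basis of a vector space $V$. Let $g_c=(Lb)_c\in V$, let $\mathcal W$ be the closure of $L\mathcal T$, and let $B=\mathbb C[\mathcal W]$ be the subring generated by the $g_c$.

Primes denote the competing model. It has $\eta(R)=L'b'(R)$, with $w'\ge0$ and $b'(R)\in\mathcal T'$ positive.

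**Lemma A.1.** *In both cases of the theorem, $\mathcal W'=\mathcal W$, and $V'=V$ as subspaces of the fraction field of $B$.*

*Proof.* Let $p$ be a homogeneous polynomial. The analytic function $u\mapsto p(Le^u)$ on $\{u\in\mathcal U:u(z^\circ)=0\}$ vanishes either everywhere or on a null set. By richness,

$$p\text{ vanishes on }\mathcal W,\quad\text{or else}\quad p(\eta(R))\ne0\text{ almost surely}.\tag{8}$$

So the law of $\eta(R)$ determines $\mathcal W$, and $\mathcal W'=\mathcal W$ in case 1.

In case 2, $\eta(R)\in\mathcal W'$, so (8) gives $\mathcal W\subseteq\mathcal W'$. Both are irreducible and $\dim\mathcal W=q\ge\dim\mathcal W'$, so they are equal. We show that $L'$ also satisfies Assumptions 3.1 and 3.2. By (F1), $\deg\mathcal W=\deg\mathcal T=:\delta$. Pass to projective space. A general linear subspace of codimension $q-1$ meets $\mathcal W$ in $\delta$ points, each with $N'\ge1$ preimages under $L'$. Its inverse image is a linear subspace. That subspace meets $\mathcal T$ in these $N'\delta$ isolated points together with $\mathcal T\cap\ker L'$. By (F3), $N'=1$ and the projectivization of $\mathcal T\cap\ker L'$ is empty, as required.

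By (F1), $A$ is integral over $B$ and has the same fraction field. So $A$ and $B$ have the same integral closure. By (F2), its degree-one part is spanned by monomials whose exponents are integer convex combinations of the $t(z)$. Such an exponent is a vertex of the unit cube, so it equals some $t(z)$. Thus $V$ is the degree-one part of the integral closure of $B$. The same argument applies to $V'$. □

Every element of $V$ is a ratio of homogeneous polynomials in $g$. By (8), it can be evaluated at $\eta(R)$ almost surely. The result equals its value at $b(R)$ in the true model, and its value at $b'(R)$ in the competing one.

For $j\le k$, define projections on $V$ by

$$P_{jv}b_z=1\{z_j=v\}b_z,\qquad P'_{jv}b'_z=1\{z_j=v\}b'_z.$$

Each extends to a derivation of the common fraction field. For $P_{jv}$, choose $F\ni j$ and restrict $\sum_{y:y_j=v}x_{F,y}\,\partial/\partial x_{F,y}$; the same works for $P'_{jv}$. The elements $g_c$ are common to both models, so

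$$P'_{jv}\,g_{(j,v')}=1\{v'=v\}\,g_{(j,v')}.\tag{9}$$

**Lemma A.2.** *If a linear map $\Theta:V\to V$ extends to a derivation, then $\Theta=\sum_{F\in\Delta}\Theta_F$. Here $\Theta_F$ changes only the coordinates $z_{E(F)}$ of a basis element $b_z$, with coefficients that do not depend on $z_{F^c}$.*

*Proof.* Write $\Theta b_z=\sum_{\bar z}\Theta_{z\bar z}b_{\bar z}$. If an integer vector $\lambda$ satisfies $\sum_z\lambda_zt(z)=0$, then $\prod_zb_z^{\lambda_z}=1$. Taking the logarithmic derivative gives

$$\sum_{z,\bar z}\lambda_z\Theta_{z\bar z}\,x^{t(\bar z)-t(z)}=0.$$

For an exponent $\alpha$, set $\phi_\alpha(z)=\Theta_{z\bar z}$ if some $\bar z$ has $t(\bar z)-t(z)=\alpha$, and $\phi_\alpha(z)=0$ otherwise. Comparing coefficients gives $\sum_z\lambda_z\phi_\alpha(z)=0$. These vectors $\lambda$ span $\mathcal U^\perp$, so $\phi_\alpha$ lies in the complex span of $\mathcal U$. For $\alpha=0$, this gives the required form for the diagonal of $\Theta$.

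Now let $\alpha=t(\bar z^*)-t(z^*)\ne0$ with $\phi_\alpha\ne0$. Let $J$ be the set of coordinates where $z^*$ and $\bar z^*$ differ. Let $H$ be the union of the members of $\Delta$ that meet $J$. For each such member $F$, the $F$-block of $\alpha$ determines both $z^*_F$ and $\bar z^*_F$. Hence

$$\phi_\alpha(z)=1\{z_H=z^*_H\}\,\kappa(z_{H^c})$$

for some function $\kappa\not\equiv0$.

A mixed difference over a set of coordinates annihilates $\mathcal U$ unless that set lies in a member of $\Delta$. Differencing $\phi_\alpha$ over $H$, starting from $z_H^*$, gives $\pm\kappa$. So $H\subseteq F$ for some $F\in\Delta$. No member of $\Delta$ contains another, so $H=F$ and $F$ is the only member that meets $J$. Thus $J\subseteq E(F)$. Differencing over $F\cup\{l\}$ for each $l\notin F$ shows that $\kappa$ is constant. The part of $\Theta$ with exponent $\alpha$ therefore has the required form. □

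**Lemma A.3.** *$P'_{jv}=P_{jv}$ for all $j\le k$ and $v\in\mathcal Z_j$.*

*Proof.* Write $P=P'_{jv}$. If $P$ is diagonal in the basis $(b_z)$, then (9) and $w_j>0$ give $P=P_{jv}$. So it suffices to show that $P$ is diagonal.

*The form of $P$.* Fix the values $y$ of all variables that belong to two or more members of $\Delta$. The corresponding $b_z$ span a space $V_y=\bigotimes_F\mathbb C^{K_{E(F)}}$. By Lemma A.2, $P$ preserves $V_y$ and acts there as

$$\lambda(y)I+\sum_FT_F(y).$$

Here $T_F(y)$ is traceless, acts on factor $F$, and depends only on $y_{F\setminus E(F)}$. Split the matrices on each factor into scalar and traceless parts. For $F\ne\tilde F$, the component of $P^2-P=0$ that is traceless in exactly these two factors is $2T_F\otimes T_{\tilde F}$. So at most one $T_F(y)$ is nonzero. If all vanish, $P$ is scalar on $V_y$.

Suppose $T_F(y)\ne0$, and write $E=E(F)$. On $V_y$, $P$ acts as a nonscalar idempotent $\Pi$ on factor $F$. A nonscalar idempotent is determined by its traceless part, because adding a nonzero scalar to it destroys idempotence. So the same $\Pi$ applies to every $y$ with the same $y_{F\setminus E}$.

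View a vector supported on $\{z_{F\setminus E}=y_{F\setminus E}\}$ as a $K_E\times K_{F^c}$ matrix. Then $P$ multiplies it on the left by $\Pi$. Let $\Gamma$ be the matrix of $w_j$ on this set. The restriction of $g_{(j,v')}$ is $\Gamma$ with the entries having $z_j\ne v'$ set to zero. There are two possibilities.

- If $j\in E$, the $K_E/K_j$ rows of $\Gamma$ with $z_j=v'$ have full row rank, by Assumptions 2.3 and 3.3. By (9), $\Pi$ acts on those coordinates as the scalar $1\{v'=v\}$. So $\Pi$ is diagonal.
- If $j\notin E$, then (9) places every column of $\Gamma$ in the range or the kernel of $\Pi$. Both are proper subspaces. By Assumption 3.3, a proper subspace contains no more columns than its dimension. So $K_{F^c}\le K_E$.

Assumption 2.3(a) excludes the second possibility, which proves the lemma in that case.

*Assumption 2.3(b).* Now $V=\bigotimes_l\mathbb C^{K_l}$. By (9), $P'_{jv}$ is not scalar, so it acts on a single factor $\sigma(j)$. This factor does not depend on $v$, because $P'_{jv}P'_{jv'}=0$ for $v\ne v'$. If $\sigma(j)=j$, the first possibility gives $P'_{jv}=P_{jv}$.

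Suppose $l=\sigma(j)\ne j$. If $\sigma(l)=l$, then $P'_{jv}$ commutes with every $P'_{ly}=P_{ly}$. It is then diagonal and equals $P_{jv}$, contradicting $l\ne j$. So $\sigma(l)\ne l$. By the second possibility, each of $K_l$ and $K_{\sigma(l)}$ is at least the product of all the other $K_i$. This forces $m=2$, $K_1=K_2$, $\sigma(1)=2$ and $\sigma(2)=1$.

The $K_1$ nonzero idempotents $P'_{2y}$ act on the first factor and sum to the identity, so each has rank one there. By (9), its range there is spanned by $w_2(\cdot,y)$. Since $g_{(1,v)}=\mathbf e_v\otimes w_1(v,\cdot)$, there are scalars $\gamma_y$ with

$$P'_{2y}\,g_{(1,v)}=\gamma_y\;w_2(\cdot,y)\otimes w_1(v,\cdot).$$

Evaluate at $\eta(R)$. The left side is a probability in the competing model, and the right side is $\gamma_y$ times a positive number. So $\gamma_y\ge0$. Summing over $y$ gives $\mathbf e_v=\sum_y\gamma_yw_2(\cdot,y)$. This is impossible, because $w_2>0$ and $K_1\ge2$. □

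To finish, let $G_i=\sum_{c:i(c)=i}g_c$. In the two bases, $G_i=\sum_zw_i(z)b_z=\sum_zw'_i(z)b'_z$. For $v=(v_1,\dots,v_k)$, apply $\prod_jP_{jv_j}=\prod_jP'_{jv_j}$ to obtain

$$\sum_{z\in\mathcal Z:\,z_{1:k}=v}w_i(z)b_z=\sum_{z\in\mathcal Z':\,z_{1:k}=v}w'_i(z)b'_z.\tag{10}$$

Call this element $\varphi_{iv}$. Evaluating it at $\eta(R)$ and using (3) gives (7) in both models. □

### A.2 Proof of Theorem 3.2

By (2), the number of cells is $M=q-1-h+s$. Call a set $I$ of cells *proper* if the sets $\mathcal Z(c)$, $c\in I$, do not cover $\mathcal Z$. A proper set contains only labeled cells and omits some value of each variable. Hence, for each $c\in I$, some state lies in $\mathcal Z(c)$ and in no other $\mathcal Z(c')$ with $c'\in I$.

**Lemma A.4.** *Let $I$ be proper, and let $\Lambda_I$ be the space of vectors that vanish on $\bigcup_{c\in I}\mathcal Z(c)$. For every $b^*\in\mathcal T$,*

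$$\dim\big(\mathcal T\cap(b^*+\Lambda_I)\big)\le q-|I|.$$

*Proof.* Let $O_I$ be the coordinate projection onto $\Lambda_I$. Each indicator $1_{\mathcal Z(c)}$ lies in $\mathcal U$, so multiplication by $\exp(-\tau\sum_{c\in I}1_{\mathcal Z(c)})$ preserves $\mathcal T$. Letting $\tau\to\infty$ gives $O_I\mathcal T\subseteq\mathcal T$. Thus $\mathcal T\cap\Lambda_I=O_I\mathcal T$ is irreducible.

For $c\in I$, the point $O_{I\setminus\{c\}}(1,\dots,1)$ lies in $\mathcal T\cap\Lambda_{I\setminus\{c\}}$ but not in $\Lambda_I$. Each added cell therefore lowers the dimension. This proves the claim when $b^*\in\Lambda_I$.

Otherwise, the cone $\mathcal T\cap(\mathbb Cb^*+\Lambda_I)$ has dimension at least $1+\dim(\mathcal T\cap(b^*+\Lambda_I))$. Cutting a cone by a hyperplane through the origin lowers its dimension by at most one. Cutting by $\Lambda_I$ gives $\dim(\mathcal T\cap(b^*+\Lambda_I))\le\dim(\mathcal T\cap\Lambda_I)$. □

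*Part 1.* Adding rows to $L$ preserves Assumption 3, so take $s=s_0$. Then $M>q$. Let $w$ range over $\mathbb C^{s|\mathcal Z|}$, and fix $b^*\in\mathcal T$.

For $b\in\mathcal T\setminus\{b^*\}$, the set $I$ of cells $c$ with $b=b^*$ on $\mathcal Z(c)$ is proper. Distinct cells use disjoint coordinates of $w$. So $L_w(b-b^*)=0$ imposes $M-|I|$ independent linear conditions on $w$. By Lemma A.4, the pairs $(b,w)$ that satisfy them form a set of dimension at most

$$\max_I\big\{(q-|I|)+s|\mathcal Z|-(M-|I|)\big\}<s|\mathcal Z|.$$

Taking $b^*=0$ shows that Assumption 3.1 holds for $w$ outside a proper algebraic set.

Now let $b^*$ vary. The pairs $(b^*,w)$ for which such a $b$ exists form a constructible set of dimension less than $q+s|\mathcal Z|$. For $w$ outside a proper algebraic set, its fiber has dimension less than $q$. This is Assumption 3.2. Assumption 3.3 excludes the zeros of finitely many nonzero polynomials.

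So the real arrays $w$ that violate Assumption 3 lie in a null set. The assumption is unchanged when each $w_i$ is multiplied by a positive constant. By (3) and Fubini's theorem, the exceptional populations form a null set.

*Part 2.* Now $M\le q$. Define $G(u,w)=L_we^u$ for $u\in\mathcal U$.

For each cell $c$, consider the functionals $u\mapsto u(z)$ with $z\in\mathcal Z(c)$. For a proper set $I$ of cells they span dimension at least $|I|$, by the observation before Lemma A.4 and because $1_{\mathcal Z(c)}\in\mathcal U$. For any other $I$ they span dimension $q\ge|I|$. By (F4), they have independent representatives. So some $M\times M$ minor of $\partial_uG(0,w)$ is a nonzero polynomial in $w$. Choose strictly positive populations $\pi^\circ$ at which it is nonzero.

Let $\chi$ be a $2\times2$ checkerboard of signs in $(z_1,z_2)$ at fixed values of the other variables, and zero elsewhere. All its one-variable margins vanish. Put $\pi^\dagger_i=\pi_i^\circ+\epsilon\chi$ for every $i$. Then $G(0,\pi^\dagger)=G(0,\pi^\circ)$, while the laws of $(Z_1,Z_2)$ differ in every sample.

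Choose a linear map $\Lambda:\mathcal U\to\mathbb R^{q-M}$ such that $u\mapsto(G(u,\pi^\circ),\Lambda u)$ is a local diffeomorphism at $0$. Fix $\epsilon>0$ so small that $\pi^\dagger>0$ and the same holds for $\pi^\dagger$. Near $(0,\pi^\circ)$, the equations

$$G(U,\pi^\dagger)=G(u,w),\qquad\Lambda U=\Lambda u$$

define a smooth function $U(u,w)$ with $U(0,\pi^\circ)=0$. It is a local diffeomorphism in $u$.

Let $\nu$ be the uniform law on the ball of radius $\rho$ in $\mathcal U$. Let the sensor have $\nu$-density $f(r\mid z)=e^{a(z)+r(z)}$, where $a$ normalizes. It satisfies Assumptions 2.1 and 2.2, and $a\to0$ as $\rho\to0$. Under populations $\pi$, the observed within-sample densities are $G(r,\pi e^a)$.

Define a second model in which $(Z,R)$ has density

$$\pi_i^\dagger(z)\exp\{U(r,\pi e^a)(z)\}$$

in sample $i$. Its observed densities are the same, so in particular it integrates to one. Its sensor is common to all samples and satisfies Assumptions 2.1 and 2.2. Its populations tend to $\pi^\dagger$ as $(\rho,\pi)\to(0,\pi^\circ)$. For a small fixed $\rho$ and all $\pi$ near $\pi^\circ$, the two models therefore disagree about the law of $(Z_1,Z_2)$ in every sample. □

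### A.3 Proof of Proposition 3.2

Let $(\pi',f')$ generate the same data. For almost every $r$, the arrays $\pi(z)f(r\mid z)$ and $\pi'(z)f'(r\mid z)$ have the same one-variable margins. The function $\log(f/f')$ is additive in $z_1,\dots,z_k$, so $\sum_z(\pi f-\pi'f')\log(f/f')=0$. It follows that

$$\sum_z\pi\Big[f\log\frac f{f'}-f+f'\Big]+\sum_z\pi'\Big[f'\log\frac{f'}f-f'+f\Big]=\sum_z(\pi-\pi')(f'-f).$$

The right side integrates to zero, and every bracket is nonnegative. Since $\pi>0$, we get $f=f'$ almost everywhere. Then $\sum_z(\pi-\pi')f=0$, and linear independence gives $\pi=\pi'$. □

### A.4 Proof of Theorem 4.1

We first check that $\Psi$ is smooth near $(\omega,\mu)$. The second and third equations in (6) define a plane. By Step 2 of Section 3.1, the quadratic form has exactly two null lines on that plane, so both are simple roots. The solutions of (6) are therefore smooth in $(\omega,\mu)$. By Step 3, the closest segment is unique and the closest point is interior. So $\Psi$ is smooth, and $\Psi(\omega,\mu)=\theta$. It is also even in $\omega$, so we may take $\hat\omega^\top\omega\ge0$.

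By construction,

$$\hat\Omega\omega=\mathbb E_n\big[\mathbf v(\hat\eta)\{2\mathbf e_C^\top Q\hat\eta-\hat\eta^\top Q\hat\eta\}\big].$$

Condition on the training folds and on $R$. By (5), the term in braces has mean $-(\hat\eta-\eta)^\top Q(\hat\eta-\eta)$. Given the training folds, the summand therefore has mean $o_p(n^{-1/2})$. It is also Lipschitz in $\hat\eta$ on the simplex. Chebyshev's inequality in each fold gives

$$\hat\Omega\omega=2\,\mathbb E_n[\mathbf v(\eta)\,\mathbf e_C^\top Q\eta]+o_p(n^{-1/2}),\qquad\hat\Omega\to_p\Omega.$$

The leading term has mean zero and is orthogonal to $\omega$.

Write $\hat\omega=\gamma\omega+\zeta$ with $\zeta\perp\omega$. Minimality gives $|\hat\Omega\zeta|\le2|\hat\Omega\omega|$, and $\Omega$ is injective on $\omega^\perp$. Hence $\zeta=O_p(n^{-1/2})$ and $\gamma=1+O_p(n^{-1})$. The eigenvector equation is $\hat\Omega^\top\hat\Omega\hat\omega=|\hat\Omega\hat\omega|^2\hat\omega=O_p(n^{-1})$. It yields $\Omega(\hat\Omega\omega+\Omega\zeta)=o_p(n^{-1/2})$, and so

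$$\hat\omega-\omega=-(\Omega+\omega\omega^\top)^{-1}\hat\Omega\omega+o_p(n^{-1/2}).$$

The delta method gives $\hat\theta-\theta=\mathbb E_n[\psi]+o_p(n^{-1/2})$. The variable $\psi$ is bounded with mean zero, so the central limit theorem applies. Continuity gives $\mathbb E_n|\hat\psi-\psi|^2\to_p0$, which proves consistency of the variance estimator. □

### A.5 Proof of Proposition 4.1

The true parameters are feasible, so $n^{-1}\sum_\ell|\eta(R_\ell)-L_{\hat w}e^{\hat u_\ell}|^2\to_p0$. Every subsequence has a further subsequence along which this holds almost surely. Fix a sample path on which it holds and on which the empirical law of $\eta(R_\ell)$ converges to the true law.

By compactness, any further subsequence has one along which $\hat w$ converges to some $w'$ and the empirical law of $(\eta(R_\ell),\hat u_\ell)$ converges weakly. The limit is the law of a pair $(\eta,u')$ with $\eta=L_{w'}e^{u'}$ almost surely.

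Case 2 of Appendix A.1 uses nothing about the competing model except such a representation with $w'\ge0$. So (10) applies, and

$$\sum_{z:\,z_{1:k}=v}w'_i(z)e^{u'(z)}=\varphi_{iv}(\eta)\quad\text{almost surely}.$$

The left side is a continuous function of $(w',u')$ on a compact set. Every limit point of the estimator therefore equals $\mathbb E[\varphi_{iv}(\eta)]=\mathbb P(S=i,Z_{1:k}=v)$. □
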